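# Sharing join synopses across selection predicates in insert-only streams

Claude

*Autonomous unpublished manuscript*

*Keywords:* Data streaming; Join-size estimation; Selection predicates; Multi-query optimization; Space lower bounds

## Abstract

A join query with selections can be estimated by filtering each input stream and sketching what remains. The error is then $\varepsilon$ times the product of the $\ell_2$ norms of the *filtered* frequency vectors, but a stream queried under $q$ predicates needs $q$ sketches. We ask how much of this space can be shared without weakening the guarantee. To every family of predicates we attach a *sharing number* $\lambda$, defined through a convex space-allocation program. For insert-only streams and COUNT queries with a bounded number of equi-joins, we give an exponential-time algorithm that uses $\tilde O(\lambda/\varepsilon^2+q)$ bits per stream. If upper bounds on the filtered norms are supplied in advance, and error is measured against them, a simple sampling scheme uses $\tilde O(\lambda/\varepsilon^2)$ bits. Conversely, for *every* family of predicates on non-join attributes, binary joins over a large enough domain require $\Omega(\lambda/\varepsilon^2)$ bits. The sharing number is at most the linear rank of the family, and it can be constant when the rank is $q$. When multiplicities may be negative, we show that the rank governs the space instead.

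## 1. Introduction

A stream processor usually serves many standing queries over a few streams. If each query keeps private synopses, memory grows with the workload. Dobra, Garofalakis, Gehrke and Rastogi [1] showed that join queries can share a sketch when they read the same stream through the same join attributes. Their method does not share a sketch between queries that filter the stream differently, and they left open whether this can be done. The case matters: they observe that, once selections are included, only two TPC-H relations still have sketches that can be shared.

The difficulty lies in the error guarantee. A private sketch sees only the tuples that pass its filter, so its error scales with the filtered data. A shared synopsis must give each query this accuracy, however large the discarded data is.

**Example 1.1.** A monitor receives flow records $R(\mathtt{host},\mathtt{port})$ and alarms $S(\mathtt{host})$. Each of $q$ analysts counts the join of $R$ and $S$ after *excluding* one port, a different one for each analyst. These filters are linearly independent, so no private sketch is a linear combination of the others. A summary whose error scales with all of $R$ is also inadequate. One port may carry nearly all the traffic, and the query that excludes it is owed a far smaller error. Nevertheless, we show that $\tilde O(1/\varepsilon^2+q)$ bits suffice. If each analyst instead *selects* one port, then $\Omega(q/\varepsilon^2)$ bits are necessary.

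We identify the quantity that places an arbitrary family of predicates between these extremes.

### 1.1. Prior work

Sketches for self-join and join sizes are due to Alon et al. [2,3]. They were extended to acyclic multi-joins in [4] and to arbitrary join graphs in [5]. Since these sketches are linear, it suffices to sketch a basis of the predicates. The resulting bound, rank divided by $\varepsilon^2$, is the best earlier bound we know for arbitrary families.

Correlated sampling [6] lets filters be chosen after sampling. Weighted coordinated sampling [7] matches the accuracy of linear sketches on pre-aggregated vectors. Neither gives every filter the accuracy of a private sketch. Tirthapura and Woodruff [8] obtain that accuracy, in polylogarithmic space, for self-join sizes under one-sided ranges on one attribute.

The closest general result is by Braverman, Krauthgamer and Yang [9]. For any family of subsets, they show that its *heavy-hitter dimension* $s$ governs the space for filtered counts and distinct counts in insert-only streams. They treat other norms when each coordinate arrives only once. Our results imply that $s$ does not govern joins: some families need nearly $s^2/\varepsilon^2$ bits.

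Answering a workload through an optimized set of other queries is the idea behind optimal experimental design [10] and the matrix mechanism [11]. Our program differs in that a query need only be *covered* by the others, rather than equal to a linear combination of them. Further borrowed tools are credited where they are used.

### 1.2. Our contributions

- *A measure of shareability.* We define the sharing number $\lambda$ of a predicate family. It satisfies $s\le\lambda\le\min\{s^2,\mathrm{rank}\}$, and it can be nearly as large as $s^2$ (Section 3).
- *Space allocation with prior information.* Given upper bounds on the filtered self-join sizes, $\tilde O(\lambda/\varepsilon^2)$ bits per insert-only stream suffice for error relative to those bounds. The queries may have any join graphs of bounded size, including cyclic ones (Theorem 7).
- *Sharing without prior information.* For the same streams and queries, $\tilde O(\lambda/\varepsilon^2+q)$ bits per stream give every query the accuracy of private sketches, with no statistics supplied. This algorithm takes exponential time (Theorem 8).
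- *A lower bound for every family.* For predicates on non-join attributes and a large enough join domain, every algorithm needs $\Omega(\lambda/\varepsilon^2)$ bits on a workload of binary joins (Theorem 11). Up to logarithmic factors, Theorem 7 is therefore optimal for each such family, and so is Theorem 8 when $\varepsilon^2\le\lambda/q$. With negative multiplicities, the rank replaces $\lambda$ (Theorem 12).

## 2. Streams and synopses

### 2.1. Stream and query model

A stream is a sequence of tuples $c_1,c_2,\dots$ from a finite domain $C$. It is fixed independently of the algorithm's coins and read once. A *predicate* is a nonempty subset of $C$. We write $\mathcal F_R$ for the family of predicates that the workload applies to stream $R$.

A query is a connected multigraph without loops and with at most $n$ edges, one for each equi-join. Each vertex $v$ names a stream, a predicate, and one attribute for each incident edge. The values of these attributes form the *key* of a tuple at $v$. Let $f_v(a)$ count the tuples with key $a$ that satisfy the predicate at $v$. The answer to the query is
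$$Q=\sum_x\prod_v f_v(x_v),$$
where $x$ assigns a value to each edge and $x_v$ is its restriction to the edges at $v$. Private sketches give an estimate $\hat Q$ such that, with probability at least $0.9$,
$$|\hat Q-Q|\le\varepsilon\prod_v\|f_v\|_2. \tag{1}$$
Taking medians of independent copies reduces the failure probability as usual.

We treat $n$ and the number of attributes as constants. Let $N$ be a sufficiently large power of two that bounds the stream lengths, the domain sizes, the number of predicates and $1/\varepsilon$. Put $L=\log_2N$. The notation $\tilde O$ hides powers of $L$, with exponent depending on $n$.

"With high probability" means with probability $1-N^{-b}$, for any desired constant $b$. An algorithm that exceeds its space bound halts and fails. The workload, and any plan computed from it before the stream starts, are read-only and are not charged as space.

**Table 1.** Notation for one stream and one choice of key.

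| Symbol | Meaning |
|---|---|
| $\mathcal F$, $q$ | Predicate family and its size |
| $f_F(a)$ | Number of tuples in $F$ with key $a$ |
| $\mathrm{SJ}_F$ | Filtered self-join size $\sum_a f_F(a)^2$ |
| $\mathbf 1_F$ | Indicator vector of $F$ in $\mathbb R^C$ |
| $\mathrm{rk}(\mathcal F)$ | Dimension of the span of these vectors |
| $\mu(F)$ | $\sum_{c\in F}\mu(c)$, for $\mu\in\mathbb R^C$ |

A *monitor* is a sketch of $\tilde O(1)$ bits that, with high probability, always reports a value between the self-join size of its input and twice that size [2].

### 2.2. From frequency estimates to multi-join answers

A *scale* for $F$ is an expression $V_F=\sum_{G\in\mathcal F}\beta_{F,G}\,\mathrm{SJ}_G$ with fixed nonnegative coefficients and $\beta_{F,F}\ge1$. The main case is $V_F=\mathrm{SJ}_F$. An *$\eta$-point summary* is a synopsis that, on every stream and for each $F$, returns with high probability a nonnegative vector $\hat f_F$ with
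$$\|\hat f_F-f_F\|_\infty\le\eta\sqrt{V_F}.$$

The following reduction applies the recursive subsampling estimator of Braverman and Ostrovsky [12] to every join edge.

**Lemma 1.** *For a suitable $\eta=\varepsilon/L^{O(1)}$, it suffices to keep $\tilde O(1)$ many $\eta$-point summaries per stream to estimate each query within $\varepsilon\prod_v\sqrt{V_v}$ with probability $0.9$. Here $V_v$ is the scale of the predicate at $v$.*

**Proof.** First truncate each estimate $\hat f$ to its $B=\lceil\eta^{-2}\rceil$ largest entries. Among any $B+1$ keys, one has true frequency at most $\eta\sqrt V$. Hence every dropped key has estimate at most $2\eta\sqrt V$. After truncation,
$$\|\hat f-f\|_\infty\le3\eta\sqrt V,\qquad \|\hat f\|_2\le\|f\|_2+\eta\sqrt{BV}\le3\sqrt V. \tag{2}$$

Give the edges of each query distinct numbers in $\{1,\dots,n\}$. For each number $e$ and each $0\le i<2L$, independently choose a family $\sigma_{e,i}$ of pairwise independent uniform signs on attribute values. Let $U_{e,i}$ be the set of values on which $\sigma_{e,0},\dots,\sigma_{e,i-1}$ all equal $-1$. Put
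$$d_{e,i}=2^i\sigma_{e,i}\mathbf 1_{U_{e,i}}=2^i\mathbf 1_{U_{e,i}}-2^{i+1}\mathbf 1_{U_{e,i+1}}.$$
Except with probability $O(1/N)$, all the sets $U_{e,2L}$ are empty, and then $\sum_i d_{e,i}\equiv1$.

Consider a stream, an assignment of edge numbers to its attributes, and a level $j_e$ for each of these edges. Run a point summary on the tuples whose attribute for $e$ lies in $U_{e,j_e}$ for every such $e$. There are $\tilde O(1)$ combinations per stream, regardless of the number of queries.

Fix a query with $k$ vertices and a level vector $j$. Let $g_{v,j}$, $\hat g_{v,j}$ and $V_{v,j}$ be the filtered frequency vector, its estimate and its scale on the corresponding substream. Return
$$\hat Q=\sum_j\sum_x\prod_e d_{e,j_e}(x_e)\prod_v\hat g_{v,j}(x_v).$$
When $\sum_i d_{e,i}\equiv1$, the same expression with $g$ in place of $\hat g$ equals $Q$. Let $E_j$ be the difference between their $j$th terms.

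The summaries at level $j$ do not depend on the signs $\sigma_{e,j_e}$. Condition on everything except these signs, and suppose that the $k$ summaries satisfy (2). The products $\prod_e\sigma_{e,j_e}(x_e)$ are orthonormal as $x$ varies, so
$$\mathbb E|E_j|\le 2^{\sum_e j_e}\Big\|\prod_v\hat g_{v,j}-\prod_v g_{v,j}\Big\|_2
\le 2^{\sum_e j_e}\,k3^k\eta\prod_v\sqrt{V_{v,j}}.$$
For the second inequality, replace one factor at a time and bound the replaced difference in $\ell_\infty$. The other vertices touch every edge, so the $\ell_2$ norm of their product is at most the product of their norms.

Finner's inequality [13] states that $\mathbb E\prod_vY_v\le\prod_v(\mathbb EY_v^2)^{1/2}$ when the $Y_v\ge0$ are functions of independent variables, each of which affects at most two of the $Y_v$. Apply it to $Y_v=\sqrt{V_{v,j}}$, taking the signs of each edge as one variable. Since $\mathbb EV_{v,j}=2^{-\sum_{e\ni v}j_e}V_v$, the powers of two cancel.

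Thus, restricted to the event that all summaries succeed, $\sum_j|E_j|$ has expectation at most $(2L)^nk3^k\eta\prod_v\sqrt{V_v}$. Markov's inequality completes the proof. □

It remains to build point summaries for one stream and one key.

### 2.3. A sample that can be filtered afterwards

Our building block is a weighted sample of tuples. It combines the forward counts of [2] with an idea of Jayaram, Woodruff and Zhou [14], who find $\ell_2$ heavy hitters by comparing sampled items only with items of similar age. We need an unbiased version, because many estimates will be added together.

**Lemma 2.** *For $m\ge1$, one can maintain in $\tilde O(m)$ bits a sample of time-stamped tuples with weights $\omega_t$, where $\omega_t=0$ for unsampled tuples, that has the following property. Fix any accurate outcome of the monitors it uses. At any given time, the weights are independent, have mean $1$, and satisfy*
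$$\sum_{t:\ \mathrm{key}(c_t)=a}\mathrm{Var}(\omega_t)\le \mathrm{SJ}/m\qquad\text{for every key }a.$$
*Here $\mathrm{SJ}$ is the self-join size of the input. The space bound holds with high probability.*

**Proof.** For a dyadic interval $I$ of positions, let $P(I,\tau)$ be the self-join size of the tuples in $I\cap[1,\tau]$. At time $\tau$, keep a monitor $\hat P(I,\tau)$ for each of the $L+1$ dyadic intervals containing $\tau$.

For $t\le\tau$, let $\kappa(t,\tau)$ count the tuples in $[t,\tau]$ with the same key as $c_t$. Let $I(t,\tau)$ be the smallest dyadic interval containing $t$ and $\tau$. Set $m'=2L(L+1)m$, and let $p_t(\tau)$ be
$$\min_{t\le\tau'\le\tau}\ \min\Big\{1,\ \frac{m'\,\kappa(t,\tau')}{\hat P(I(t,\tau'),\tau')}\Big\},$$
rounded up to a power of two. Tuple $t$ draws an independent uniform $u_t\in[0,1]$, for which $O(L)$ bits suffice. It is stored, together with $\kappa$ and $p_t$, as long as $u_t\le p_t$. Its weight is $1/p_t$. Given the monitors, the $p_t$ are deterministic, so the weights are independent with mean $1$.

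*Space.* For each $I\ni\tau$ we have $\sum_{t\in I,\,t\le\tau}\kappa(t,\tau)\le P(I,\tau)$. Therefore $\sum_tp_t(\tau)\le2m'(L+1)$. A Chernoff bound and a union bound over $\tau$ give the claim.

*Variance.* The term $\tau'=t$ in the minimum equals $1$. If $\tau'>t$, then $t$ lies in the left half of $I=I(t,\tau')$. That half ends at a position $h(I)<\tau'$. Hence
$$\mathrm{Var}(\omega_t)=\frac1{p_t}-1\le\sum_I\frac{2P(I,\tau)}{m'\,\kappa(t,h(I))},$$
where $I$ ranges over the intervals with $t$ in the left half and $h(I)<\tau$.

For fixed $I$ and $a$, the values $\kappa(t,h(I))$ are distinct positive integers. Their reciprocals therefore sum to at most $L+1$. Self-join size is superadditive over disjoint substreams, so $\sum_IP(I,\tau)\le L\cdot\mathrm{SJ}$ over the dyadic intervals of length at least two. The total variance is at most $2L(L+1)\,\mathrm{SJ}/m'=\mathrm{SJ}/m$. □

## 3. Sharing across predicates: basic concepts

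### 3.1. The sharing number

A sample taken under predicate $G$ can be filtered again at query time, so it carries information about $F\cap G$. We can therefore estimate frequencies under $F$ from samples whose predicates cover $F$. A sample with space proportional to $z_G$, used with coefficient $\alpha_G$, contributes variance proportional to $\alpha_G^2/z_G$. This suggests the following definition.

**Definition 3.** Let $\mathcal A\subseteq\mathcal F$. An allocation $z\in\mathbb R_{\ge0}^{\mathcal A}$ *serves* $F$ if some $\alpha\in\mathbb R_{\ge0}^{\mathcal A}$ satisfies
$$\sum_G\alpha_G\mathbf 1_G\ge\mathbf 1_F\quad\text{and}\quad\sum_G\alpha_G^2/z_G\le1.$$
Here $\alpha_G=0$ is required when $z_G=0$, and such terms are omitted. Let $\nu(\mathcal A)$ be the least value of $\sum_Gz_G$ among allocations on $\mathcal A$ that serve all its members. The *sharing number* is
$$\lambda=\lambda(\mathcal F)=\max_{\mathcal A\subseteq\mathcal F}\nu(\mathcal A).$$

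The maximum is needed because a predicate with a much larger self-join size is too noisy to help, and the data determine which predicates have comparable sizes.

**Example 3.1.** Take $k\ge2$ of the exclusion predicates from Example 1.1. Every tuple satisfies at least $k-1$ of them, so $\alpha_G=1/(k-1)$ covers each one. The allocation $z_G=k/(k-1)^2$ then serves them all. Hence $\lambda\le4$, although the rank is $q$.

**Lemma 4.** *(a) An allocation $z$ serves $F$ if and only if $\mu(F)^2\le\sum_Gz_G\,\mu(G)^2$ for all $\mu\ge0$.*

*(b) For nonempty $\mathcal A$, there is a finitely supported random pair $(F,\mu)$, with $F\in\mathcal A$ and $\mu$ a probability measure on $F$, such that $\mathbb E\,\mu(G)^2\le2/\nu(\mathcal A)$ for every $G\in\mathcal A$.*

**Proof.** (a) Necessity is the Cauchy–Schwarz inequality. For sufficiency, consider the vectors dominated by some $\sum_G\alpha_G\mathbf 1_G$ with $\alpha\ge0$ and $\sum_G\alpha_G^2/z_G\le1$. They form a closed convex set. If $\mathbf 1_F$ lies outside it, some $\mu$ strictly separates the two. The set is closed downward, so $\mu\ge0$. The supremum of $\mu$ over the set is $(\sum_Gz_G\mu(G)^2)^{1/2}$, and $\mu(F)$ exceeds it.

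(b) Restricting $\mu$ to $F$ can only lower the right side in (a), so it suffices to test probability measures on $F$. Let $\mathcal V$ be the set of vectors $(\mu(G)^2)_{G\in\mathcal A}$ arising from probability measures on members of $\mathcal A$. With $z$ ranging over probability vectors, the minimax theorem gives
$$\frac1{\nu(\mathcal A)}=\max_z\inf_{y\in\mathcal V}\langle z,y\rangle=\inf_{y\in\operatorname{conv}\mathcal V}\max_Gy_G.$$
Choose a point of the convex hull within a factor of two of the infimum. □

The next lemma shows that a uniform allocation serves most predicates.

**Lemma 5.** *For every $\mathcal A\subseteq\mathcal F$ and $w>0$, the allocation giving $w$ to each member of $\mathcal A$ serves all but at most $2\lambda/w$ members.*

**Proof.** Start with $Z=0$ and perform $k=\lceil2\lambda/w\rceil$ rounds. In each round, take an optimal allocation $z$ for the remaining subfamily and add $z/k$ to $Z$. Then remove every $G$ with $Z_G>w/2$.

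A round adds at most $\lambda/k\le w/2$ to any coordinate, so $Z_G\le w$ throughout. The total of $Z$ is at most $\lambda$, so at most $2\lambda/w$ members are removed. Every other member is served in every round. The condition in Lemma 4(a) is linear and monotone in $z$. Such a member is therefore served by $Z$, and hence by the uniform allocation. □

### 3.2. Comparison with other parameters

The heavy-hitter dimension $s$ [9] is the largest $k$ for which there are $F_1,\dots,F_k\in\mathcal F$ and tuples $c_1,\dots,c_k$ with $c_i\in F_j$ exactly when $i=j$.

**Theorem 6.** *Every family satisfies $s\le\lambda\le\min\{s^2,\mathrm{rk}(\mathcal F)\}$. For every integer $t\ge2$, some family has $s=O(t\log t)$ and $\lambda\ge t^2/2$.*

**Proof.** On the subfamily $\{F_1,\dots,F_s\}$, the point mass at $c_i$ forces $z_{F_i}\ge1$. Thus $\lambda\ge s$.

For any $\mathcal A$, choose a minimal subfamily with the same union. Each of its members has a private tuple, so it has at most $s$ members. Giving each of them $z_G=s$ and $\alpha_G=1$ serves all of $\mathcal A$. Thus $\lambda\le s^2$.

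The Kiefer–Wolfowitz theorem [10] states that a finite set of vectors spanning $d$ dimensions carries a distribution $\pi$ with $\langle x,\mu\rangle^2\le d\,\mathbb E_{y\sim\pi}\langle y,\mu\rangle^2$ for every $x$ in the set and every real $\mu$. Apply it to the indicators of $\mathcal A$ and take $z=d\pi$. Lemma 4(a) gives $\lambda\le\mathrm{rk}(\mathcal F)$.

For the last claim, take disjoint sets $S_1,\dots,S_{t^2}$ of size $t$. Let $F_i$ consist of $S_i$ and one independent uniform element from every other $S_j$. Let $\mu_i$ be uniform on $S_i$. Then $\sum_i\mu_i(G)^2\le2$ for every predicate $G$. Summing the inequalities of Lemma 4(a) over $i$ gives $\lambda\ge t^2/2$.

A given $F_i$ avoids $k-1$ given tuples with probability at most $e^{-(k-1)/t}$. Hence $\Pr[s\ge k]\le(t^5e^{-(k-1)/t})^k$, which is below $1$ for $k>1+5t\ln t$. □

For example, predicates of the form $A\le\theta$ on one attribute have $\lambda=1$. Disjunctions of such predicates on $d$ attributes have $s\le d$, and so $\lambda\le d^2$. NOT IN lists of length at most $b$ on one attribute have $\lambda\le(b+1)^2$. Disjoint predicates have $\lambda=q$.

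## 4. Space allocation with prior information

We first describe the shared estimator. Suppose that $\sum_G\alpha_G\mathbf 1_G\ge\mathbf 1_F$. Define $\psi(c)=1/\sum_G\alpha_G\mathbf 1_G(c)$ for $c\in F$, and $\psi(c)=0$ otherwise. Then
$$0\le\psi\le1\qquad\text{and}\qquad\sum_G\alpha_G\mathbf 1_G\,\psi=\mathbf 1_F.$$
This divides each tuple of $F$ among the covering predicates, as in multiple importance sampling [15].

Let $J$ be a set of stream positions. Suppose that each $G$ with $\alpha_G>0$ has an independent sample from Lemma 2, with parameter $m_G$ and weights $\omega^G$. Suppose also that its input includes all tuples of $G$ in $J$ and has self-join size $P_G$. Set
$$X=\sum_G\alpha_G\sum_{\substack{t\in J:\ c_t\in G\\ \mathrm{key}(c_t)=a}}\psi(c_t)\,\omega_t^G. \tag{3}$$
Given accurate monitors, $X$ is an unbiased estimate of the number of tuples of $F$ in $J$ with key $a$, and
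$$\mathrm{Var}(X)\le\sum_G\alpha_G^2P_G/m_G. \tag{4}$$

Like the allocation problem of [1], the next theorem uses coarse statistics supplied beforehand.

**Theorem 7.** *Consider insert-only streams and queries with at most $n$ joins. Suppose that each query vertex $v$ comes with a number $D_v\in[1,N^2]$ such that $\|f_v\|_2^2\le D_v$ at query time. Then $\tilde O\big(\sum_R\lambda(\mathcal F_R)/\varepsilon^2\big)$ bits suffice to estimate each query within $\varepsilon\prod_v\sqrt{D_v}$ with probability $0.9$.*

**Proof.** Fix a stream and a key. For each predicate $F$ used with them, let $D_F$ be the smallest bound supplied. Divide the predicates into $O(L)$ classes, within which the bounds differ by a factor of at most two. In each class take an optimal allocation $z$, and set $m_G=z_G/\eta^2$.

If $m_G\ge1$, run Lemma 2 on the tuples of $G$ with parameter $m_G$. If $0<m_G<1$, run it only with probability $m_G$, using parameter $1$, and divide its weights by $m_G$. With high probability the total space is $\tilde O(\lambda/\eta^2)$.

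In the second case, the inner sum of (3) remains unbiased and has second moment at most $2\,\mathrm{SJ}_G/m_G$. Using the coefficients $\alpha$ that serve $F$, we obtain $\mathrm{Var}(X)\le2\eta^2V_F$, where
$$V_F=\mathrm{SJ}_F+\sum_G(\alpha_G^2/z_G)\,\mathrm{SJ}_G.$$
By Chebyshev's inequality, the coordinatewise median of $O(L)$ independent copies is a $3\eta$-point summary with this scale. This holds on every stream, including the substreams used in Lemma 1. On the full stream, the supplied bounds give $V_F\le3D_F$. Apply Lemma 1 and rescale $\varepsilon$ by a constant. □

## 5. Maintaining a plan without prior information

**Theorem 8.** *For insert-only streams and queries with at most $n$ joins, a one-pass algorithm achieves guarantee (1) for each query using*
$$\tilde O\Big(\sum_R\big(\lambda(\mathcal F_R)/\varepsilon^2+|\mathcal F_R|\big)\Big)$$
*bits, including working memory. It needs no information about the data. Its running time is exponential.*

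The classes of Section 4 now change as tuples arrive, which raises two problems. First, each change of plan adds error, so every predicate must be reassigned only rarely. Second, the samples from old plans describe the past, but there are too many to keep. Sections 5.1 and 5.2 solve these problems in turn.

By Lemma 1, it suffices to build a point summary with scale $\mathrm{SJ}_F$. Give every predicate a monitor. Run one copy of the construction below for each power of two $D\in[1,2N^2]$. In that copy, $F$ is *alive* until its monitor first exceeds $D$. Thus an alive predicate has $\mathrm{SJ}_F\le D$.

To answer for $F$, use the smallest $D$ at which it is alive. Then $D\le4\,\mathrm{SJ}_F$, unless $\mathrm{SJ}_F=0$, which the monitor detects. From now on, fix $D$ and condition on an accurate outcome of all monitors.

### 5.1. Regrouping the predicates

We organize the predicates by the logarithmic method [16], with reinsertions amortized as in Chan's dynamic convex hull structure [17]. A system of tiers turns the amortized bound into a bound for each predicate.

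Round $\lambda$ up to an integer, and put $\rho=2L+8$. A *group* has a tier, an order $r$, and a fixed set of at most $2^r$ members. While open, it allocates
$$w=8\rho\lambda/2^r$$
to each alive member. Every alive predicate has one open group as its *home*.

A group *supports* $F$ if there is a vector $\alpha$ on its alive members, with entries in $[0,1]$ that are multiples of $N^{-3}$, such that
$$\sum_G\alpha_G\mathbf 1_G\ge\mathbf 1_F\qquad\text{and}\qquad\sum_G\alpha_G^2\le2w.$$
This finite version of serving can be tested in $\tilde O(q)$ space. There are two operations.

- *Insert $F$.* If $F$ has been expelled $x$ times, open a group $\{F\}$ of order $0$ in tier $\lfloor x/(4\rho)\rfloor$ and make it the home of $F$. While this tier has two open groups of the same order $r$, close both and open a group of order $r+1$. Its members are the alive predicates whose home was one of the two, and it becomes their home.
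- *Expel $F$.* If $F$ is alive and its home does not support it, count one expulsion and insert $F$ again. It remains a member of the old group, where it continues to help cover others.

Initially we insert every predicate. When a tuple arrives, we first update the predicates' monitors. We then perform expulsions until none applies. Only after this do the open groups receive the tuple.

**Lemma 9.** *The process terminates at each step. At most $\rho^2$ pairs (tier, order) occur, and at most $16\rho q$ groups are ever opened. Each predicate has at most $4\rho^3$ homes over its lifetime.*

**Proof.** Consider any moment of the process. Let $q_i$ be the number of predicates that have entered tier $i$, and let $Y_i$ be the number of insertions into it. Then $Y_i\le4\rho q_i$. The tier has opened at most $Y_i/2^r$ groups of order $r$. In particular, $2^r\le4\rho q$, so at most $\rho$ orders occur and $w\ge2/N$.

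If a group's allocation serves $F$, then the group supports $F$. Indeed, cap the coefficients at $1$ and round them up. This preserves the cover and raises $\sum_G\alpha_G^2$ by at most $3q/N^3\le w$.

A member is expelled from a given group at most once. Afterwards it remains unsupported by that group, since the alive set only shrinks. Examine the group when it closes, or at the present moment if it is still open. By Lemma 5, at most $2\lambda/w=2^r/(4\rho)$ of its expelled members are still alive. Summed over the groups of tier $i$, this is at most $Y_i/4\le\rho q_i$.

Every other expelled member died while the group was open. When a predicate dies, the tier has at most $\rho$ open groups. These members therefore account for at most $\rho q_i$ further expulsions.

Tier $i$ thus sees at most $2\rho q_i$ expulsions. A predicate reaches tier $i+1$ only after $4\rho$ expulsions from tier $i$. Hence $q_{i+1}\le q_i/2$, and at most $\rho$ tiers occur.

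It follows that each predicate is inserted at most $4\rho^2$ times, which proves termination. Each insertion gives it at most $\rho$ homes. The number of groups is at most $2\sum_iY_i\le16\rho q$. □

For each member $G$, an open group keeps $O(L)$ independent samples from Lemma 2, with parameter $\lceil w/\eta^2\rceil$. They receive the tuples of $G$ that arrive while the group is open and $G$ is alive. Each such input has self-join size at most $D$. All open groups together use $\tilde O(\lambda/\eta^2+q)$ bits.

The *stay* $J(F,\Gamma)$ is the interval of tuples received while $F$ is alive with home $\Gamma$; it may be empty. We record all stays and death times, in $\tilde O(q)$ bits.

At the last tuple of a nonempty stay, $\Gamma$ supports $F$. The members in that cover were alive throughout the stay, so (3) applies with $J=J(F,\Gamma)$. By (4), its variance is at most $2\eta^2D$. The groups depend only on the monitors, and not on the sampling coins. Taking medians therefore gives, with high probability, the frequency of every key in every stay to within
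$$\delta=3\eta\sqrt D. \tag{5}$$

### 5.2. Archiving closed groups

Each open group $\Gamma$ also keeps a monitor for every $F\in\mathcal F$, over the tuples of $F$ that arrive while $\Gamma$ is open. Call its final value $B_F(\Gamma)$.

A *bundle* $\mathcal B$ is a set of closed groups. For each bundle we store the $q$ numbers $B_F(\mathcal B)=\sum_{\Gamma\in\mathcal B}B_F(\Gamma)$. Groups with the same tier and order receive disjoint parts of the stream. Lemma 9 and superadditivity therefore give
$$B_F(\mathcal B)\le2\rho^2D\qquad\text{for every alive }F. \tag{6}$$

A *column* is a pair $(\Gamma,a)$, with $\Gamma\in\mathcal B$ and $a$ a key. A *model* of $\mathcal B$ places time-stamped tuples, called *records*, in the columns. Each column has at most one record per time in $\{1,\dots,N\}$, and
$$\sum_{\text{columns}}(\text{number of records of the column in }F)^2\le B_F(\mathcal B)\qquad\text{for all }F\in\mathcal F.$$
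The real data form a model. The union of models of two disjoint bundles is a model of their union.

The *table* of a model, or of any weighted list of records, has an entry for each alive $F$ and each column $(\Gamma,a)$. The entry is the total weight of the column's records that lie in $F$ and have a time in $J(F,\Gamma)$. We compare tables by their largest entrywise difference.

**Lemma 10.** *For every model, some list of $\tilde O(\lambda/\eta^2)$ weighted records, each taking $O(L)$ bits, has a table within $\delta$ of the model's table.*

**Proof.** Let $z$ be an optimal allocation for the alive predicates. In one column, let $\mu$ be the counting measure of the records on $C$. Give a record with tuple $c$ the score
$$y=\sum_{G\ni c}z_G\,\mu(G).$$
The scores in the column sum to $\sum_Gz_G\mu(G)^2$. By (6), the scores in all columns sum to at most $2\rho^2D\lambda$.

Fix an alive $F$ and a number $h\ge0$. Let $S$ be the set of the column's records that lie in $F$ and have score at most $h$. Let $\mu_S$ be their counting measure. Lemma 4(a) gives
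$$|S|^2\le\sum_Gz_G\,\mu_S(G)^2\le\sum_Gz_G\,\mu_S(G)\mu(G)=\sum_{S}y\le h|S|.$$
Thus $|S|\le h$. In particular, the $i$th smallest score among the column's records in $F$ is at least $i$.

Discard all records with score at most $\delta/2$. This changes each table entry by at most $\delta/2$. Keep every other record independently with probability $p$, where $p$ is $\min\{1,\gamma y/\delta^2\}$ rounded up to a power of two. Give it weight $1/p$.

Each entry now has variance at most $(\delta^2/\gamma)\sum_{i\le N}1/i$. Each random summand is at most $2\delta/\gamma$. By Bernstein's inequality, an entry deviates from its mean by more than $\delta/2$ with probability at most $2\exp(-\Omega(\gamma/L))$.

There are $N^{O(1)}$ entries, so a suitable $\gamma=O(L^2)$ makes all of them accurate with probability above $1/2$. The expected list length is at most $4\gamma\rho^2D\lambda/\delta^2=\tilde O(\lambda/\eta^2)$. By Markov's inequality, some outcome is both accurate and short. □

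Suppose that a table $T$ is within $\delta$ of the table of some model. To *compress* $T$, search the lists of the length allowed by Lemma 10 for one whose table is

1. within $2\delta$ of $T$, and
2. within $\delta$ of the table of some model.

Lemma 10 guarantees that such a list exists. Condition 2 ensures that the result can be compressed again at a further cost of only $2\delta$. Errors therefore add across repeated compressions.

When a group closes, its estimates (5) form a table within $\delta$ of the real data. Compress this table into a bundle of one group, and discard the samples. Whenever two bundles have equally many groups, unite them and compress the table of their combined lists. This is allowed by condition 2, because a union of models is a model. Deaths only remove table entries, so they preserve both conditions.

By Lemma 9, there are $O(L)$ bundles at any time, and each group takes part in $O(L)$ compressions. The archive thus occupies $\tilde O(\lambda/\eta^2+q)$ bits, and each archived entry has error $O(L\delta)$.

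The search fits in the same space. We enumerate lists one at a time and recompute table entries when needed. Condition 2 can be checked nondeterministically by guessing a model column by column. This takes $O(q)$ counters and $N^{O(1)}$ steps. Savitch's recursion [18] simulates nondeterministic space $S$ and time $t$ in deterministic space $O(S\log t)$, which here is $\tilde O(q)$.

### 5.3. Answering a query

**Proof of Theorem 8.** The stays of an alive predicate $F$ partition the stream so far. By Lemma 9, there are $O(L^3)$ of them. To estimate $f_F(a)$, add one estimate per stay. Use (5) if the group is open, and the archive if it is closed.

With high probability, the error for every key is $O(L^4\delta)=O(L^4\eta\sqrt{\mathrm{SJ}_F})$. Rescale $\eta$ and sum the space over the $O(L)$ values of $D$. This gives an $\eta$-point summary with scale $\mathrm{SJ}_F$ in $\tilde O(\lambda/\eta^2+q)$ bits. Lemma 1 completes the proof. □

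## 6. Lower bounds

Let $R$ have a join attribute $A$, and let the predicates of $\mathcal F$ depend only on its other attributes. Write its tuples as $(a,c)$. Consider the workload
$$\mathcal W(\mathcal F)=\{\mathtt{COUNT}(\sigma_F(R)\bowtie_AS):F\in\mathcal F\}.$$
The bounds below apply to all one-pass algorithms, including those that keep a joint synopsis of $R$ and $S$.

**Theorem 11.** *Let $\mathcal F$ be any such family, and let $\varepsilon\le1/8$. Suppose that $A$ has at least $\lambda/\varepsilon^2$ values and that streams of length $\lambda^2/\varepsilon^2$ are allowed. Every algorithm that achieves (1) for each query of $\mathcal W(\mathcal F)$ on insert-only streams uses $\Omega(\lambda/\varepsilon^2)$ bits. For suitable supplied bounds, the same holds for the guarantee of Theorem 7.*

**Proof.** Choose $\mathcal A$ with $\nu(\mathcal A)=\lambda$. Put $k=\lfloor\lambda/(64\varepsilon^2)\rfloor$ and $t=\lceil\lambda\rceil$. For each key $i\le k$, independently draw a pair $(F_i,\mu_i)$ as in Lemma 4(b). Form a block of $t$ tuples $(i,c)$, drawing each $c$ independently from $\mu_i$.

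Let $\phi_j(G)$ be the fraction of block $j$ that satisfies $G$. Then $\phi_i(F_i)=1$. For every $G\in\mathcal A$,
$$\mathbb E\,\phi_j(G)^2\le\mathbb E\,\mu_j(G)^2+1/t\le3/\lambda.$$
Call $i$ *good* if $\sum_{j\ne i}\phi_j(F_i)^2\le6k/\lambda$. Since $F_i$ is independent of the other blocks, each $i$ is good with probability at least $1/2$. Fix an outcome with at least $k/2$ good keys.

We reduce from INDEX. In this problem Alice holds $\ell$ bits and sends one message, from which Bob must recover the bit at a position known only to him. Success probability $2/3$ requires $\Omega(\ell)$ bits, even with shared randomness [19].

Alice has one bit for each good key, and inserts block $i$ into $R$ exactly when bit $i$ is $1$. She sends the algorithm's state to Bob. To learn bit $i$, Bob inserts one tuple with key $i$ into $S$ and asks the query for $F_i$.

The true answer is $t$ or $0$, according to the bit. The permitted error is at most
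$$\varepsilon t\sqrt{1+6k/\lambda}\le t\sqrt{7/64}<t/2.$$
Bob therefore recovers the bit, and the state has $\Omega(k)$ bits.

For the last claim, supply for each predicate its self-join size when all blocks are present, or $1$ if that size is zero. Supply the bound $1$ for $S$. The error calculation is unchanged. □

Nonnegative data are essential to our upper bounds.

**Theorem 12.** *Suppose that updates may make multiplicities negative. Let $d=\mathrm{rk}(\mathcal F)$ and $\varepsilon\le1/8$. Suppose that $A$ has at least $1/\varepsilon^2$ values and that streams of length polynomial in $d/\varepsilon$ are allowed. Guarantee (1) for $\mathcal W(\mathcal F)$ then requires $\Omega\big(d/(\varepsilon^2\log^2(d/\varepsilon))\big)$ bits, and $\tilde O(d/\varepsilon^2)$ bits suffice.*

**Proof.** For the upper bound, keep the linear sketches of [3], with common signs, for $S$ and for a basis of $\mathcal F$.

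For the lower bound, choose $F_1,\dots,F_d$ and $c_1,\dots,c_d$ whose incidence matrix is nonsingular. Put $k=\lfloor1/(16\varepsilon^2)\rfloor$. Alice encodes $dk$ uniform bits by inserting or omitting each tuple $(a,c_j)$ with $a\le k$.

To learn $f_{F_i}$, Bob maintains an integer guess $g$, initially zero. He subtracts $g(a)$ copies of $(a,c)$ for each $a$, using a fixed $c\in F_i$. On separate continuations, he inserts each single key into $S$ and asks the query for $F_i$. This estimates every entry of the residual $f_{F_i}-g$ to within
$$\varepsilon\sqrt k\,\|f_{F_i}-g\|_\infty\le\tfrac14\|f_{F_i}-g\|_\infty.$$
Rounding to the nearest integer at most doubles this error. Updating $g$ therefore halves the residual's maximum norm, which starts at no more than $d$. After $O(\log 2d)$ rounds, the residual is zero.

For each round, Alice sends $O(\log(d/\varepsilon))$ fresh independent copies of the state, and Bob takes medians. With probability $2/3$, all his estimates are accurate. He then knows every $f_{F_i}$ and recovers all $dk$ bits by inverting the incidence matrix. Hence $O(\log^2(d/\varepsilon))$ copies of the state contain $\Omega(dk)$ bits. □

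## 7. Concluding remarks

Join synopses over insert-only streams can be shared across selection predicates without losing the accuracy of private sketches. For every family of predicates on non-join attributes, the sharing number is the right coefficient of $1/\varepsilon^2$, up to logarithmic factors. Lemma 4(a) explains the contrast with signed data. Testing its inequality on nonnegative vectors yields $\lambda$, while testing it on all real vectors yields the rank.

Several questions remain. We do not know whether the additive term $q$ in Theorem 8 can be removed, or whether its archive can be maintained in polynomial time. The hidden logarithmic factors grow with the number of joins, and we make no claim about practical performance. Finally, streams that delete only previously inserted tuples lie between the two models studied here, and we have not determined their space complexity.
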